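# The Price of a Fixed Dimension for Graph Realizations Associated with the Maximum Eigenvalue of the Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the maximum Laplacian eigenvalue of a graph over its edge weights is dual to placing the nodes close to the origin while keeping adjacent nodes apart. Göring, Helmberg and Reiss showed that bipartite graphs and graphs of small tree-width have optimal placements of small dimension. We ask how much is lost on other graphs when the dimension $d$ is prescribed. The loss is measured relative to the optimum, in the worst case over a graph class, node weights and edge lengths. If a fixed complete graph is excluded as a minor, or merely as an odd minor, the loss is $O(d^{-2})$ as $d\to\infty$. This order is attained by unweighted planar graphs. The loss is $\Theta(d^{-1})$ for fixed maximum degree $\Delta\ge3$ and $\Theta(d^{-1/2})$ for fixed degeneracy $k\ge2$. For $k$-colorable graphs, $k\ge2$, it is exactly $1-2/k$ in every dimension $d\ge k-1$.

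**Keywords:** spectral graph theory, semidefinite programming, embedding, rank reduction, graph minors, chromatic number

**MSC:** 05C50; 90C22, 05C62, 05C83, 05C15

## 1 Introduction

Let $G=(N,E)$ be a finite simple graph with $n$ nodes and at least one edge. Edge weights $c\in\mathbb R^E_+$ define the Laplacian $L_c=\sum_{ij\in E}c_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. Göring, Helmberg and Reiss [10] investigated

$$\lambda^*:=\min\Big\{\lambda_{\max}(L_c): c\in\mathbb R^E_+,\ \sum_{ij\in E}c_{ij}=|E|\Big\}\tag{1}$$

by means of a realization problem with node weights $s>0$ and edge lengths $l>0$,

$$\begin{array}{rl}\text{minimize}&\sum_{i\in N}s_i\|v_i\|^2\\ \text{subject to}&\|v_i-v_j\|\ge l_{ij}\quad\text{for } ij\in E,\\ &v_i\in\mathbb R^n\quad\text{for } i\in N.\end{array}\tag{2}$$

For *unit data* $s=\mathbf 1$, $l=\mathbf 1$, this is the scaled semidefinite dual of (1) and has value $|E|/\lambda^*$. They proved that (2) has an optimal solution of dimension at most the tree-width of $G$ plus one, and of dimension one if $G$ is bipartite. Related exact dimension bounds appear in the work of Belk and Connelly [2] and of Laurent and Varvitsiotis [16].

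These results give no bound independent of $n$ for planar graphs, cubic graphs or 3-colorable graphs. It is therefore natural to prescribe the dimension and ask: *by what factor does the optimal value of (2) increase if the nodes must be placed in $\mathbb R^d$?*

General rank reduction gives partial answers. Random projection yields a factor $1+\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$, see [13, 20]. For semidefinite programs that constrain only the norms of the vectors, Grothendieck inequalities remove the dependence on $n$ [3, 18]. In particular, Mei, Misiakiewicz, Montanari and Oliveira [18] bound the error of a local optimum by a fraction $1/(d-1)$ of the range of the objective. The recent preprint [11] admits constraints on the edges of a graph of maximum degree $\Delta$. It obtains a corresponding bound with $(\Delta+1)/(d-\Delta-1)$ for second order KKT points.

We determine the worst relative loss for four kinds of graph classes. In the table, $k\ge2$, $\Delta\ge3$ and $t\ge5$ are fixed and $d\to\infty$.

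| class | loss in dimension $d$ | lower bound uses |
|---|---|---|
| no $K_t$ minor, or no odd $K_t$ minor | $\Theta(d^{-2})$ | planar graphs, unit data |
| maximum degree at most $\Delta$ | $\Theta(d^{-1})$ | general data |
| $k$-degenerate | $\Theta(d^{-1/2})$ | general data |
| $k$-colorable | $1-2/k$ for all $d\ge k-1$ | unit data |

The first line is our main result. For planar graphs of any size, a dimension of order $\varepsilon^{-1/2}$ suffices for a factor $1+\varepsilon$, and in general it is necessary. The last line extends the theorem on bipartite graphs to any number of colors. For 3-colorable graphs the plane achieves the factor $4/3$, and no fixed dimension does better. The upper bound in the second line adapts the arguments of [18, 11], and we claim no novelty for its rate. It is included, with a matching example, to complete the comparison.

Section 2 defines the loss and Section 3 collects three elementary tools. Section 4 contains the main results together with the proof for colorable graphs. The remaining proofs occupy Sections 5 to 8. Section 9 classifies the minor closed classes and lists some open questions.

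We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for the canonical unit vectors. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values, so that $\|AB^\top\|_*\le\|A\|_F\|B\|_F$. For $a\in\mathbb R$ put $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. Minors and tree-decompositions are as in [7]. The *torso* of a bag $B$ arises from $G[B]$ by turning the intersection of $B$ with each adjacent bag into a clique. A graph is *$k$-degenerate* if its nodes can be ordered so that each has at most $k$ earlier neighbors.

## 2 The problem in fixed dimension

Denote the optimal value of (2) by $\rho(G,s,l)$, and the optimal value with $\mathbb R^d$ in place of $\mathbb R^n$ by $\rho_d(G,s,l)$. Both are positive and attained, and $\rho_d\ge\rho$ for all $d$.

**Definition 1** *The* loss *of $G$ in dimension $d\ge1$ is*

$$\kappa_d(G):=\sup_{s>0,\ l>0}\ \frac{\rho_d(G,s,l)}{\rho(G,s,l)}-1 .$$

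*For a class $\mathcal C$ of graphs, $\kappa_d(\mathcal C):=\sup_{G\in\mathcal C}\kappa_d(G)$, where graphs without edges count as having loss zero.*

The parameter $\mathrm d^{\lambda_{\max}}(G)$ of [10, Section 7] is the least $d$ with $\kappa_d(G)=0$. We will repeatedly use the identity

$$k\sum_{a=1}^k\|v_a\|^2=\Big\|\sum_{a=1}^k v_a\Big\|^2+\sum_{a<b}\|v_a-v_b\|^2 .\tag{3}$$

**Remark 2** Without a restriction on the graph, the loss is infinite in every dimension. For $K_n$ with unit data, (3) and the regular simplex give $\rho=(n-1)/2$. In $\mathbb R^d$, a volume comparison shows that at most $(2R+1)^d$ nodes have norm at most $R$. Hence $\rho_d/n\to\infty$ as $n\to\infty$.

In all proofs of upper bounds we start from an optimal solution of (2) and write it as $v_i=r_ip_i$ with $r_i\ge0$ and $\|p_i\|=1$.

## 3 Basic properties of realizations

The first tool is the folding argument behind [10, Theorem 12]; see also [16].

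**Lemma 3** *For each bag $B$ of a tree-decomposition of $G$ let vectors $u^B_i\in\mathbb R^d$, $i\in B$, be given. Suppose that for adjacent bags $B,B'$ the two Gram matrices agree on $B\cap B'$. Then there are $u_i\in\mathbb R^d$, $i\in N$, whose Gram matrix on each bag $B$ is that of $u^B$.*

**Proof.** Root the tree and treat the bags from the root downwards. When a bag $B$ with parent $B'$ is reached, the nodes of $B$ placed so far are those of $B\cap B'$. Two families in $\mathbb R^d$ with equal Gram matrices differ by an orthogonal map. So some orthogonal map takes $u^B_i$ to $u_i$ for all $i\in B\cap B'$, and we use it to place the rest of $B$. ■

Any $d$ vectors have a congruent copy in $\mathbb R^d$. Applying this to each bag gives the following.

**Observation 4** *If $G$ has tree-width at most $d-1$, then for any vectors $p_i$, $i\in N$, there are $u_i\in\mathbb R^d$ with $u_i^\top u_j=p_i^\top p_j$ whenever $i=j$ or $ij\in E$.*

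Inner products that have shrunk slightly can be compensated by scaling.

**Observation 5** *Let $v$ be feasible for (2) and $0\le\tau\le1$. Suppose that $\|u_i\|=\|v_i\|$ for $i\in N$, and that $u_i^\top u_j=\tau_{ij}v_i^\top v_j$ with $\tau_{ij}\in[\tau,1]$ for $ij\in E$. Then $\sqrt{2/(1+\tau)}\,u$ is feasible, and its objective value is $1+\frac{1-\tau}{1+\tau}$ times that of $v$.*

**Proof.** For $ij\in E$,

$$\|u_i-u_j\|^2=\tau_{ij}\|v_i-v_j\|^2+(1-\tau_{ij})(\|v_i\|^2+\|v_j\|^2)\ge\tfrac{1+\tau}{2}\|v_i-v_j\|^2.\qquad■$$

## 4 Main results

Excluded odd minors provide a setting that contains both the bipartite graphs and the graphs of bounded tree-width.

**Definition 6** *A graph has an* odd $K_t$ minor *if it contains $t$ disjoint trees, together with a connecting edge for each pair of them, so that the nodes of the trees have a 2-coloring in which all tree edges are bichromatic and all connecting edges are monochromatic.*

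A graph without a $K_t$ minor has no odd $K_t$ minor, and a bipartite graph has no odd $K_3$ minor.

**Theorem 7** *For every $t$ there is a constant $C_t$ such that each graph $G$ without an odd $K_t$ minor satisfies*

$$\kappa_d(G)\le (C_t/d)^2\qquad\text{for all } d\ge C_t .$$

*If $G$ is planar and $h\ge1$ is an integer, then $\kappa_d(G)\le\tan^2\frac{\pi}{4h}$ for all $d\ge12h-6$.*

The proof is given in Section 5. The exponent cannot be improved, even for the realizations belonging to the original eigenvalue problem (1).

**Theorem 8** *There is an absolute constant $\delta>0$ such that for every $d\ge1$ some planar graph with $O(d^2)$ nodes and unit data satisfies $\rho=O(d^2)$ and $\rho_d\ge\rho+\delta$. In particular, the class of planar graphs has loss $\Theta(d^{-2})$.*

These graphs are constructed in Section 6. Weaker notions of sparsity lead to two further exponents, which are established in Sections 7 and 8.

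**Theorem 9** *There is an absolute constant $c>0$ such that for $k\ge2$ and $d\ge k+2$ the class $\mathcal C$ of $k$-degenerate graphs satisfies*

$$\frac{c}{\sqrt d}\le\kappa_d(\mathcal C)\le(1+2\sqrt k)\sqrt{\frac{2}{d-k-1}} .$$

**Theorem 10** *There is an absolute constant $c>0$ such that for $\Delta\ge3$ and $d\ge2\Delta+1$ the class $\mathcal C$ of graphs of maximum degree at most $\Delta$ satisfies*

$$\frac cd\le\kappa_d(\mathcal C)\le\frac{\Delta}{2d-3\Delta-2}.$$

The omitted cases $k=1$ and $\Delta\le2$ have tree-width at most two, so their loss vanishes for $d\ge3$. If only the chromatic number is bounded, additional dimensions eventually do not help at all.

**Theorem 11** *For $k\ge2$ and $d\ge k-1$, the class of $k$-colorable graphs has loss exactly $1-2/k$. The same value results if only unit data are admitted.*

**Proof.** Let $\chi$ be a proper $k$-coloring, and let $a_1,\dots,a_k\in\mathbb R^{k-1}$ be unit vectors with pairwise inner products $-1/(k-1)$. The vectors $u_i:=r_ia_{\chi(i)}$ have the same norms as the $v_i$. For $ij\in E$ we have $r_i+r_j\ge l_{ij}$, and therefore

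$$\|u_i-u_j\|^2=\frac{(r_i+r_j)^2}{k-1}+\frac{k-2}{k-1}(r_i^2+r_j^2)\ge\frac{k}{2(k-1)}\,l_{ij}^2 .$$

Scaling gives $\rho_{k-1}\le(2-2/k)\rho$. The lower bound is provided by Example 12. ■

**Example 12 (colorable graphs with maximal loss)** Fix $k\ge2$, $d\ge1$ and a rational $\gamma\in(0,1)$. For $m$ such that $(1-\gamma)m$ is an even integer, let $H_m$ be the graph on $\{\pm1\}^m$ in which two vectors are adjacent if they differ in exactly $(1-\gamma)m$ coordinates. Frankl and Rödl [9] proved that the independent sets of $H_m$ have size $o(2^m)$ as $m\to\infty$. These graphs are familiar from integrality gaps for vertex cover [15].

Let $G$ have the nodes $(x,a)$ with $x\in\{\pm1\}^m$ and $a\in\{1,\dots,k\}$. Join $(x,a)$ to $(y,b)$ if $xy$ is an edge of $H_m$ and $a\ne b$. The second coordinate is a proper $k$-coloring. For unit data, the placement $v_{x,a}:=x/(2\sqrt{(1-\gamma)m})$ is feasible, so

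$$\rho\le\frac{k\,2^m}{4(1-\gamma)} .$$

Now let $v$ be feasible in $\mathbb R^d$. Call $x$ *cheap* if $\sum_a\|v_{x,a}\|^2<(1-\gamma)^2(k-1)/2$. The tuples $(v_{x,1},\dots,v_{x,k})$ of the cheap $x$ lie in a fixed ball of $\mathbb R^{dk}$. Partition this ball into finitely many cells of diameter at most $\gamma$, independently of $m$.

Suppose two adjacent cheap nodes $x,y$ had their tuples in the same cell. Then $\|v_{x,a}-v_{x,b}\|\ge\|v_{x,a}-v_{y,b}\|-\gamma\ge1-\gamma$ for all $a\neq b$, so $x$ is not cheap by (3). Thus each cell corresponds to an independent set of $H_m$, and only $o(2^m)$ nodes are cheap. Consequently

$$\frac{\rho_d}{\rho}\ge(1-o(1))(1-\gamma)^3\Big(2-\frac2k\Big).$$

Let $m\to\infty$ and then $\gamma\to0$.

## 5 Proof of Theorem 7

We cut the graph into strips of small tree-width, as in Baker's method [1]. Two staggered families of strips are then blended by a quadratic partition of unity, an idea borrowed from the IMS localization formula [5]. The blending is what makes the error quadratic in the inverse strip width.

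**Definition 13** *A graph has* layered tree-width *at most $k$ if it has a tree-decomposition and a map $\ell:N\to\mathbb Z$ with $|\ell(i)-\ell(j)|\le1$ for $ij\in E$, such that each bag contains at most $k$ nodes of each layer $\ell^{-1}(a)$.*

Planar graphs have layered tree-width at most 3 [8, Theorem 12]. For the general case we use the following structure theorem.

**Theorem 14 ([6, 8])** *For every $t$ there is a $k$ such that each graph $G$ without an odd $K_t$ minor has a tree-decomposition in which every bag $B$ contains a set $Z$ of at most $k$ nodes with one of the following properties.*

*(a) The graph $G[B\setminus Z]$ is bipartite, and $B\setminus Z$ shares at most one node with each adjacent bag.*

*(b) Deleting $Z$ from the torso of $B$ leaves a graph of layered tree-width at most $k$.*

The decomposition is due to Demaine, Hajiaghayi and Kawarabayashi [6]; see also [14, Theorem 5.1]. In its rooted form the intersection condition in (a) refers to the children of $B$. The intersection with the parent has bounded size and is added to $Z$. The torsos in (b) are almost embeddable, and Dujmović, Morin and Wood [8, Section 5] bound the layered tree-width of such graphs after deletion of their apex nodes.

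**Lemma 15** *Let $G$ have layered tree-width at most $k$ and let $h\ge1$ be an integer. For any vectors $p_i$, $i\in N$, there are $u_i\in\mathbb R^{2k(2h-1)}$ with $\|u_i\|=\|p_i\|$ for $i\in N$ and $u_i^\top u_j=\tau_{ij}p_i^\top p_j$ for $ij\in E$, where $\tau_{ij}\in\{1,\cos\frac\pi{2h}\}$.*

**Proof.** Put $\varphi_i:=\pi\ell(i)/(2h)$. In the subgraph induced by the nodes with $\cos\varphi_i\ne0$, each component lies in $2h-1$ consecutive layers. This subgraph therefore has tree-width less than $k(2h-1)$. Observation 4 yields vectors $a_i\in\mathbb R^{k(2h-1)}$ for its nodes, and we set $a_i:=0$ for all other nodes. Define $b_i$ in the same way with the sine in place of the cosine, and put

$$u_i:=(\cos\varphi_i\cdot a_i,\ \sin\varphi_i\cdot b_i).$$

Whenever $i=j$ or $ij\in E$, we obtain $u_i^\top u_j=\cos(\varphi_i-\varphi_j)\,p_i^\top p_j$. ■

Approximate inner products are not enough for Lemma 3. We therefore move the entire error into the norms.

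**Lemma 16** *Let $G$ have layered tree-width at most $k$, let $0<\varepsilon\le1$ and let $\|p_i\|\le1$ for $i\in N$. In dimension at most $17k^2/\sqrt\varepsilon$ there are vectors $u_i$ with $\|u_i\|^2=\|p_i\|^2+\varepsilon$ for $i\in N$ and $u_i^\top u_j=p_i^\top p_j$ for $ij\in E$.*

**Proof.** Apply Lemma 15 with $h:=\lceil2\sqrt{k/\varepsilon}\,\rceil$. On an edge $ij$, the missing amount $\beta_{ij}:=(1-\tau_{ij})p_i^\top p_j$ satisfies

$$|\beta_{ij}|\le\frac{\pi^2}{8h^2}\le\frac{\varepsilon}{3k-1}.\tag{4}$$

Working greedily down the tree, color each layer with $k$ colors so that nodes of that layer in a common bag receive distinct colors. Together with $\ell(i)\bmod3$ this gives a proper coloring of $G$ with $3k$ colors.

Any two color classes induce a forest. Indeed, the layer indices of two nodes of one class with a common neighbor differ by at most two and are congruent modulo three, so they are equal. Within a component of the induced subgraph, each class therefore lies in a single layer. Hence the component has at most two nodes in each bag and is a tree.

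Reserve two new coordinates for each pair of colors. In these coordinates, give the nodes of the corresponding forest vectors of squared norm $\varepsilon/(3k-1)$ with inner product $\beta_{ij}$ on each edge $ij$. By (4) this is possible, choosing the angles successively along each tree. All other nodes receive zero.

Each node takes part in $3k-1$ forests, and the two ends of an edge take part together in exactly one. Appending the new coordinates thus gives the required norms and inner products. The dimension is $2k(2h-1)+3k(3k-1)\le17k^2/\sqrt\varepsilon$. ■

**Proof of Theorem 7.** For planar graphs, apply Lemma 15 with $k=3$ to the vectors $v_i$, and then Observation 5 with $\tau=\cos\frac{\pi}{2h}$.

In the general case take $k$ and the tree-decomposition from Theorem 14, and fix $0<\varepsilon\le1$. Let $Y$ be the Gram matrix of the unit vectors $p_i$ plus $\varepsilon I$. For each bag $B$ we construct vectors $u^B_i$ of dimension at most $18k^2/\sqrt\varepsilon$ whose Gram matrix

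1. agrees with $Y$ on the diagonal and on the intersection with each adjacent bag, and
2. is at most $Y_{ij}$ in position $ij$ for each edge $ij$ of $G[B]$.

Let $P$ be the matrix with columns $p_z$, $z\in Z$. Put $R:=(P^\top P+\varepsilon I)^{1/2}$ and $K:=I-PR^{-2}P^\top$, where $K=I$ if $Z=\emptyset$. The eigenvalues of $K$ lie in $(0,1]$. Define

$$w_z:=R\,\mathbf e_z\quad(z\in Z),\qquad w_i:=R^{-1}P^\top p_i,\quad p'_i:=K^{1/2}p_i\quad(i\in B\setminus Z).$$

Then $\|p_i'\|\le1$, and

$$w_z^\top w_i=Y_{zi}\quad(z\in Z,\ i\in B),\qquad w_i^\top w_j+p_i'^\top p'_j=p_i^\top p_j\quad(i,j\in B\setminus Z).$$

We set $u^B_z:=(w_z,0)$ for $z\in Z$ and $u_i^B:=(w_i,u'_i)$ for $i\in B\setminus Z$, with vectors $u_i'$ of squared norm $\|p'_i\|^2+\varepsilon$ still to be chosen. For any such choice, the Gram matrix agrees with $Y$ on the diagonal and in all rows belonging to $Z$.

In case (a) this already gives property 1. Choose $u'_i:=\pm(\|p_i'\|^2+\varepsilon)^{1/2}\in\mathbb R$ according to the bipartition. Then $u_i'u'_j\le-\|p_i'\|\|p_j'\|\le p_i'^\top p_j'$ on the edges of $G[B\setminus Z]$, which gives property 2.

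In case (b), obtain $u'$ by applying Lemma 16 to the vectors $p'_i$ on the torso minus $Z$. The Gram matrix then agrees with $Y$ on all edges of the torso, which gives both properties.

By property 1, Lemma 3 combines the bags into vectors $u_i$ with $\|u_i\|^2=1+\varepsilon$ for $i\in N$ and $u_i^\top u_j\le p_i^\top p_j$ for $ij\in E$. The realization $(r_iu_i)_{i\in N}$ is feasible and has objective value $(1+\varepsilon)\rho$. Take $C_t:=18k^2$ and $\varepsilon:=(C_t/d)^2$. ■

## 6 Proof of Theorem 8

We use triangles to enforce linear relations. Colin de Verdière [4] used this device to obtain planar graphs with large eigenvalue multiplicities. Three such relations carry two vectors across each other, much as in the planar crossover of Boolean circuits [17]. Here the construction has to work with unit data and has to withstand a constant additive error in the objective.

**The graph.** Put $m:=2(d+2)$. For $1\le i\le m+1$ let $U_i$ be the circle of radius $i$ around $(0,0)$, oriented clockwise. For $0\le j\le m$ let $W_j$ be the circle of radius $m+1-j$ around $(m+1,0)$, oriented counterclockwise.

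The circles $U_i$ and $W_j$ cross twice if $i>j$, touch in $(i,0)$ if $i=j$, and are disjoint otherwise. There are $(m+1)(m+2)$ crossings. They divide each circle into at least two arcs; touching points do not count as crossings.

The *core* of $G$ has one node for each crossing and one for each arc. At a crossing $z$, let $x,x'$ be the entering and the leaving arc of the circle $U_i$, and let $y,y'$ be those of the circle $W_j$. Insert the edges of the three *marked triangles*

$$\{x,y,z\},\qquad\{x',y,z\},\qquad\{x,y',z\},\tag{5}$$

keeping only one copy of any repeated edge. Every core node lies in exactly three marked triangles. For an arc, two of them arise at its head and one at its tail.

For $1\le i\le m$ let $x_{ii}$ and $y_{ii}$ be the arcs of $U_i$ and $W_i$ that touch. For each such $i$ add a new path $q_1\dots q_7$, the $i$th *link*, and join its node $q_2$ to $x_{ii}$ and to $y_{ii}$.

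The graph is planar. Place the node of each arc in the interior of that arc. The edges in (5) then run along an arc, or join two arcs that are consecutive around $z$. After the touching arcs have been pulled slightly apart, each link fits into the gap between them. The number of nodes is $3(m+1)(m+2)+7m$.

**The optimal value.** We write $v(a)$ for $v_a$. For a feasible $v$ and a marked triangle $T$ put

$$e_T:=\Big\|\sum_{a\in T}v(a)\Big\|^2+\sum_{\{a,b\}\subset T}\big(\|v(a)-v(b)\|^2-1\big)\ge0 .$$

By (3), the core contributes $(m+1)(m+2)+\frac19\sum_Te_T$ to the objective.

The vector $r\in\mathbb R^7$ of the norms along a link satisfies $r_a+r_{a+1}\ge1$ for $a=1,\dots,6$. Put $r^*:=\frac17(3,4,3,4,3,4,3)$. Adding the six inequalities with multipliers $\frac17(3,1,2,2,1,3)$ gives $r^\top r^*\ge\frac{12}7=\|r^*\|^2$. Hence $\|r\|^2\ge\frac{12}{7}+\|r-r^*\|^2$, and altogether

$$\sum_{a\in N}\|v(a)\|^2\ \ge\ (m+1)(m+2)+\frac{12m}7+\frac19\sum_Te_T+\sum_{\text{links}}\|r-r^*\|^2 .\tag{6}$$

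Take orthonormal vectors $b,b_0,\dots,b_{m+1}$. Place the arcs of $U_i$ in $(b+b_i)/\sqrt6$, the arcs of $W_j$ in $(-b+b_j)/\sqrt6$, and their crossings in $-(b_i+b_j)/\sqrt6$. Place node $q_a$ of the $i$th link in $(-1)^{a+1}r_a^*b_i$.

All edges within the core or within a link now have length one. The remaining edges have squared length $\frac{16}{49}+\frac13+\frac8{7\sqrt6}>1$. Moreover, all $e_T$ vanish and $r=r^*$ on each link. Therefore

$$\rho=(m+1)(m+2)+\tfrac{12}7m .$$

**Local consequences of near optimality.** Suppose that $v$ is feasible in $\mathbb R^d$ with objective value at most $\rho+\delta$. We derive a contradiction for small $\delta$. All constants implied by $O(\cdot)$ below are absolute.

By (6), $\sum_Te_T\le9\delta$, and $\|v(q_2)\|=\frac47+O(\sqrt\delta)$ in every link. In a marked triangle $\{a,a',a''\}$ all squared side lengths are $1+O(\delta)$, so $\|2v(a)-v(a')-v(a'')\|^2=3+O(\delta)$. The sum of the three vectors has norm $O(\sqrt\delta)$. Thus every core node has norm $1/\sqrt3+O(\sqrt\delta)$, which is at most one for small $\delta$.

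The two edges attaching the $i$th link give

$$-v(q_2)^\top\big(v(x_{ii})+v(y_{ii})\big)\ge1-\tfrac13-\tfrac{16}{49}-O(\sqrt\delta)=\tfrac{50}{147}-O(\sqrt\delta).$$

Hence $\|v(x_{ii})+v(y_{ii})\|\ge\frac{25}{42}-O(\sqrt\delta)$. For small $\delta$ the parallelogram law yields

$$1-\|v(x_{ii})-v(y_{ii})\|^2\ge\tfrac{37}{1764}-O(\sqrt\delta)\ge\tfrac1{50}.\tag{7}$$

**A nearly triangular matrix.** For $1\le j<i\le m$ let $x_{ij}$ and $y_{ij}$ be the arcs of $U_i$ and $W_j$ that enter their crossing in the upper half plane. The arcs leaving this crossing are $x_{i,j+1}$ and $y_{i-1,j}$. For $i<j$ put $x_{ij}:=x_{ii}$ and $y_{ij}:=y_{jj}$. Define $A\in\mathbb R^{m\times m}$ by

$$A_{ij}:=1-\|v(x_{ij})-v(y_{ij})\|^2,$$

and let $B$ be its upper triangular part, including the diagonal. For $i>j$, the number $|A_{ij}|$ is at most $e_T$ for the first triangle in (5) at the corresponding crossing. Together with (7) this gives

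$$\det B\ge50^{-m},\qquad\|A-B\|_*\le\sum_{i>j}|A_{ij}|\le9\delta .\tag{8}$$

**Approximation by a matrix of low rank.** We have $A_{ij}=\xi_{ij}^\top\eta_{ij}$ with

$$\xi_{ij}:=\big(\sqrt2\,v(x_{ij}),\ 1-\|v(x_{ij})\|^2,\ 1\big),\qquad\eta_{ij}:=\big(\sqrt2\,v(y_{ij}),\ 1,\ -\|v(y_{ij})\|^2\big).$$

On the unit ball, both of these maps into $\mathbb R^{d+2}$ have norm at most $2$ and Lipschitz constant at most $\sqrt6$. Put $f_{i1}:=\xi_{i1}$ and $g_{j1}:=\eta_{1j}$, and for $2\le a,b\le m$ put

$$f_{ia}:=\xi_{ia}-\xi_{i,a-1},\qquad g_{jb}:=\eta_{bj}-\eta_{b-1,j}.$$

Let $F_a:=(\sum_i\|f_{ia}\|^2)^{1/2}$ and $G_b:=(\sum_j\|g_{jb}\|^2)^{1/2}$. Then $F_1,G_1\le2\sqrt m$.

For $a>i$ we have $f_{ia}=0$. For $2\le a\le i$, the vector $v(x_{ia})-v(x_{i,a-1})$ is the difference of the sums over two marked triangles $T,T'$ at the upper crossing of $U_i$ and $W_{a-1}$. Hence $\|f_{ia}\|^2\le12(e_T+e_{T'})$, and so $\sum_{a\ge2}F_a^2\le108\delta$. The same argument applies to the $g_{jb}$. By the Cauchy–Schwarz inequality,

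$$\sum_{a\ge2}F_a\le\sqrt{108\,\delta m},\qquad\sum_{b\ge2}G_b\le\sqrt{108\,\delta m}.$$

Now $A_{ij}=\sum_{a\le j}\sum_{b\le i}f_{ia}^\top g_{jb}$. Writing $[\cdot]$ for the indicator of a condition, this means $A=\sum_{a,b}A^{ab}$ with

$$A^{ab}_{ij}:=\big([i\ge b]\,f_{ia}\big)^\top\big([j\ge a]\,g_{jb}\big).$$

For fixed $a,b$, the first factor depends only on $i$ and the second only on $j$. Therefore $\|A^{ab}\|_*\le F_aG_b$, and $A^{11}$ has rank at most $d+2=m/2$. With (8) we obtain

$$\|A^{11}\|_*\le4m,\qquad\|B-A^{11}\|_*\le\beta m\quad\text{where }\beta=O(\sqrt\delta).$$

By Weyl's inequalities, the $m/2$ smallest singular values of $B$ sum to at most $\beta m$. The $m/2$ largest sum to at most $(4+\beta)m$. Applying the inequality of arithmetic and geometric means to each half gives

$$50^{-m}\le\det B\le(2\beta)^{m/2}\,(8+2\beta)^{m/2}.$$

Thus $2\beta(8+2\beta)\ge1/2500$. This fails if $\delta$ is a sufficiently small absolute constant. ■

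## 7 Proof of Theorem 9

**Upper bound.** We project at random and let each node pay for the errors on the edges to its earlier neighbors. Let $N^-(i)$ be the set of these neighbors, so that $|N^-(i)|\le k$, and let $\chi$ be a proper coloring with $k+1$ colors.

Put $m:=d-k-1$. Let $\Gamma\in\mathbb R^{m\times n}$ have independent centered Gaussian entries of variance $1/m$. The errors

$$\eta_{ij}:=(\Gamma p_i)^\top(\Gamma p_j)-p_i^\top p_j$$

have mean zero and variance $(1+(p_i^\top p_j)^2)/m\le2/m$. With $\varepsilon:=\sqrt{2k/m}$ define

$$t_i:=|\eta_{ii}|+\varepsilon+\frac1\varepsilon\sum_{j\in N^-(i)}\eta_{ij}^2,\qquad u_i:=r_i\big(\Gamma p_i,\ \sqrt{t_i}\,\mathbf e_{\chi(i)}\big)\in\mathbb R^d .$$

For $j\in N^-(i)$,

$$\begin{aligned}\|u_i-u_j\|^2-\|v_i-v_j\|^2&=r_i^2(\eta_{ii}+t_i)+r_j^2(\eta_{jj}+t_j)-2r_ir_j\eta_{ij}\\&\ge r_i^2\eta_{ij}^2/\varepsilon+\varepsilon r_j^2-2r_ir_j\eta_{ij}\ \ge0 .\end{aligned}$$

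So $u$ is always feasible. The bound follows from $\mathbb E\|u_i\|^2\le r_i^2\big(1+(1+2\sqrt k)\sqrt{2/m}\big)$.

**Lower bound.** Put $m:=576d$, $Q:=\{\pm1\}^m$ and $p_x:=x/\sqrt m$ for $x\in Q$. We use two symmetric distributions on pairs $(x,y)\in Q^2$. Under $\mu_0$, the vectors $x$ and $y$ are independent and uniform. Under $\mu_1$, the vector $x$ is uniform and $y$ arises from $x$ by flipping each coordinate independently with probability $1/4$.

The instance is built in three steps.

1. Take the nodes $x\in Q$ with weights $2^{-m}$ and the edges $\{x,-x\}$.
2. For each unordered pair $\{x,y\}$ with $y\ne\pm x$, add a node $z$ of weight $\mu_0(x,y)+\mu_1(x,y)$ adjacent to $x$ and $y$. Put $p_z:=-(p_x+p_y)/\|p_x+p_y\|$. Each edge $ij$ so far gets the length $\|p_i-p_j\|$.
3. Let $N'$ be the set of nodes so far. Attach to each of them a leaf of weight $S$ by an edge of length one.

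The resulting graph $G$ is 2-degenerate. Put $\kappa:=\kappa_d(G)$, which we may assume to be finite. The total weight $\bar s$ of $N'$ is at most $2$. Placing $i\in N'$ in $p_i$ and all leaves in the origin shows $\rho\le\bar s$. Hence $\rho_d\le(1+\kappa)\bar s$ for every $S$.

Let $S\to\infty$ and pass to a convergent subsequence of optimal solutions in $\mathbb R^d$. In the limit $v$, all leaves lie in the origin. Therefore

$$e_i:=\|v_i\|^2-1\ge0\quad(i\in N'),\qquad\sum_{i\in N'}s_ie_i\le2\kappa .$$

The unit vectors $f_i:=v_i/\|v_i\|$ satisfy $\|f_i-v_i\|\le e_i/2$. On each edge within $N'$ this gives $\|f_i-f_j\|\ge\|p_i-p_j\|-(e_i+e_j)/2$. Both distances are at most two, so

$$f_i^\top f_j\le p_i^\top p_j+e_i+e_j .\tag{9}$$

For the node $z$ belonging to $\{x,y\}$, (9) yields

$$\|f_x+f_y\|\ge-f_z^\top(f_x+f_y)\ge\|p_x+p_y\|-(e_x+e_y+2e_z),$$

and hence $p_x^\top p_y-f_x^\top f_y\le2(e_x+e_y+2e_z)$. For $y=\pm x$ we have $p_x^\top p_y-f_x^\top f_y\le0$. Averaging gives

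$$\mathbb E_\mu\,(p_x^\top p_y-f_x^\top f_y)_+\le16\kappa\qquad\text{for }\mu\in\{\mu_0,\mu_1\}.\tag{10}$$

We first show that $x\mapsto f_x$ is nearly linear, by the standard Fourier analysis of noise stability [19]. Write $f_x=\sum_{J}\hat f(J)\prod_{j\in J}x_j$ and $w_a:=\sum_{|J|=a}\|\hat f(J)\|^2$, so that $\sum_aw_a=1$. By (9) for the edges $\{x,-x\}$,

$$w_0\le\tfrac14\,\mathbb E\|f_x+f_{-x}\|^2\le\mathbb E\,e_x\le2\kappa .$$

By (10) for $\mu_1$,

$$\tfrac12-16\kappa\le\mathbb E_{\mu_1}f_x^\top f_y=\sum_a2^{-a}w_a\le\tfrac12+\tfrac12w_0-\tfrac14\sum_{a\ge2}w_a .$$

Thus $\eta:=1-w_1\le70\kappa$. We may write $f_x=Ax+h_x$ with $A\in\mathbb R^{d\times m}$, $\|A\|_F^2=1-\eta$ and $\mathbb E\|h_x\|^2=\eta$. Since $M:=A^\top A$ has rank at most $d$,

$$\sigma:=\|M\|_F\ge(1-\eta)/\sqrt d\ge d^{-1/2}-\eta .\tag{11}$$

From now on, expectations refer to $\mu_0$. The random variable $X:=x^\top My$ is symmetric, with $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le3\,\mathbb E\|Mx\|^4\le9\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/3$, so $\mathbb EX_-\ge\sigma/6$.

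On the other hand, $X=f_x^\top f_y-(Ax)^\top h_y-h_x^\top Ay-h_x^\top h_y$. Each of the two mixed terms has second moment $\mathbb E\|A^\top h_y\|^2\le\sigma\eta$, and $\mathbb E|h_x^\top h_y|\le\eta$. By (10), $\mathbb E(f_x^\top f_y)_-\le m^{-1/2}+16\kappa$. Hence

$$\frac\sigma6\le m^{-1/2}+16\kappa+2\sqrt{\sigma\eta}+\eta\le m^{-1/2}+16\kappa+\frac\sigma{12}+13\eta .$$

With (11) and $m=576d$ this becomes $d^{-1/2}\le\frac12d^{-1/2}+192\kappa+157\eta$. Since $\eta\le70\kappa$, we conclude that $\kappa\ge1/(23000\sqrt d)$. ■

## 8 Proof of Theorem 10

**Upper bound.** We apply the random perturbation argument of [18], compare [11], to a distance function in place of the objective. Put $m:=d-\Delta-1$ and $\tau:=1-\Delta/m\ge0$, and consider the box

$$K:=\{(\tau_{ij}\,p_i^\top p_j)_{ij\in E}:\ \tau\le\tau_{ij}\le1\}\subset\mathbb R^E .$$

The squared distance $\Phi$ from $K$ is convex and continuously differentiable. Choose unit vectors $u_i\in\mathbb R^d$ for which $x:=(u_i^\top u_j)_{ij\in E}$ minimizes $\Phi(x)$.

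For each node $i$ choose an $m$-dimensional subspace orthogonal to $u_i$ and to the vectors of all neighbors of $i$. Let $P_i$ be the orthogonal projection onto it. For $ij\in E$, the two subspaces lie in $u_i^\perp$, so they meet in dimension at least $2m-(d-1)=m-\Delta$. Hence $\tau m\le\operatorname{tr}(P_iP_j)\le m$.

Let $\Gamma\in\mathbb R^{d\times n}$ have independent centered Gaussian entries of variance $1/m$, and put $z_i:=P_i\Gamma p_i$. Then $\mathbb E\,z_i^\top z_j=p_i^\top p_j\operatorname{tr}(P_iP_j)/m$. In particular $\mathbb E\|z_i\|^2=1$, and $y:=(\mathbb E\,z_i^\top z_j)_{ij\in E}$ belongs to $K$.

For $\theta\ge0$ replace each $u_i$ by the normalization of $u_i+\sqrt\theta\,z_i$. The inner product on an edge $ij$ becomes

$$\frac{x_{ij}+\theta\,z_i^\top z_j}{\sqrt{(1+\theta\|z_i\|^2)(1+\theta\|z_j\|^2)}} .$$

Its derivative at $\theta=0$ has expectation $y_{ij}-x_{ij}$. Minimality therefore gives $\nabla\Phi(x)^\top(y-x)\ge0$, and convexity gives $\Phi(x)\le\Phi(y)=0$. So $x\in K$. Observation 5, applied to the vectors $r_iu_i$, bounds the loss by $\frac{1-\tau}{1+\tau}=\frac{\Delta}{2d-3\Delta-2}$.

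**Lower bound.** Put $m:=2d$. Take a cubic expander on $2m$ nodes (see [12]) and subdivide each edge three times. The resulting graph $H$ is bipartite and has $11m$ nodes and $12m$ edges. Each side contains at least $3m$ nodes of degree two. The subdivision changes the expansion only by a constant factor, so the second smallest Laplacian eigenvalue of $H$ is at least an absolute constant $\gamma>0$. Encode the bipartition by signs $\sigma_i\in\{\pm1\}$.

Take copies $H_1,\dots,H_m$ of $H$, with edge lengths $2$ and node weights $s_i:=2\deg_H(i)$. For each pair $a<b$ add two edges of length $\sqrt2$ between $H_a$ and $H_b$, one with ends of equal sign and one with ends of opposite sign. Choose these edges to form a matching on nodes of degree two, so that the maximum degree is three.

The contribution of $H_a$ to the objective of a feasible $v$ is

$$\sum_{ij\in E(H_a)}\big(\|v_i-v_j\|^2+\|v_i+v_j\|^2\big)=:48m+D_a,\qquad\text{where } D_a\ge\sum_{ij\in E(H_a)}\|v_i+v_j\|^2 .$$

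Placing each $i\in H_a$ in $\sigma_i\mathbf e_a$ is feasible, so $\rho=48m^2$.

Let $v$ be feasible in $\mathbb R^d$, and let $c_a$ be the mean of the vectors $\sigma_iv_i$ over $H_a$. The eigenvalue bound gives $\sum_{i\in H_a}\|\sigma_iv_i-c_a\|^2\le D_a/\gamma$. The weights on $H_a$ are at most $6$ and sum to $48m$, so the triangle inequality yields

$$\big|\sqrt{48m}\,\|c_a\|-\sqrt{48m+D_a}\,\big|\le\sqrt{6D_a/\gamma}.$$

Thus $m(\|c_a\|-1)^2=O(D_a)$. Let $u_a$ be a unit vector closest to $c_a$, and put $\delta_i:=\|\sigma_iv_i-u_a\|$ for $i\in H_a$. Then $\sum_{i\in H_a}\delta_i^2\le CD_a$ with an absolute constant $C$.

For $a<b$, one of the two added edges $ij$ between $H_a$ and $H_b$ gives

$$\sqrt2-\delta_i-\delta_j\le\sqrt{2-2|u_a^\top u_b|}\le\sqrt2-|u_a^\top u_b|/\sqrt2 ,$$

and hence $(u_a^\top u_b)^2\le4(\delta_i^2+\delta_j^2)$. The Gram matrix of the $u_a$ has trace $m$ and rank at most $d$, so its squared Frobenius norm is at least $m^2/d=2m$. Therefore

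$$d\le\sum_{a<b}(u_a^\top u_b)^2\le4C\sum_aD_a .$$

Dividing by $\rho=192d^2$ shows that the loss is at least $1/(768\,Cd)$. ■

## 9 The loss on minor closed classes

The parameter $\mathrm d^{\lambda_{\max}}$ is not minor monotone, as observed in [10]. Nevertheless, the loss behaves in only three ways on minor closed classes.

**Corollary 17** *Let $\mathcal C$ be a minor closed class of graphs.*

1. *If $\mathcal C$ omits a planar graph, then $\kappa_d(\mathcal C)=0$ for all large $d$.*
2. *If $\mathcal C$ contains all planar graphs but not all graphs, then $\kappa_d(\mathcal C)=\Theta(d^{-2})$ as $d\to\infty$.*
3. *If $\mathcal C$ contains all graphs, then $\kappa_d(\mathcal C)=\infty$ for all $d$.*

*The same statements hold if only unit data are admitted.*

**Proof.** In the first case $\mathcal C$ has bounded tree-width by the grid theorem of Robertson and Seymour (see [7]), so Observation 4 applies. The second case combines Theorems 7 and 8. The third is Remark 2. ■

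The lower bounds in Theorems 9 and 10 use weights and lengths. We have not determined the rates of these two classes for unit data. The question seems most interesting for degenerate graphs, since our example places a large share of the weight on nodes of very high degree. The best dependence of the constants on $t$, $\Delta$ and $k$ also remains open.
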